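**Research article**

Claude

*Autonomous unpublished manuscript*

# Global solvability and blow-up of the open-loop equilibrium Riccati equation under weak time inconsistency

**Abstract:** Open-loop equilibria of time-inconsistent linear quadratic problems are governed by a nonlocal, nonsymmetric Riccati equation. We study it for time-invariant plants of any dimension. The discount function is a non-exponential mixture of exponentials, such as $(1+\beta t)^{-1}$, whose rates have finite moments and are scaled by a small parameter $\beta$. For almost every plant, we give a finite algebraic test that is necessary and sufficient for solvability on all horizons for all small $\beta$. If the test fails, then, at least along a sequence $\beta\to0$, the solution blows up at a horizon asymptotic to an explicit multiple of $\log(1/\beta)$. At that horizon almost no initial state admits an equilibrium. For the same plants, the equilibrium gain tends to Kalman's gain uniformly in the horizon exactly when the spectral abscissas of the uncontrolled and optimally controlled systems have a negative sum.

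**Keywords:** time inconsistency; open-loop equilibrium control; nonsymmetric Riccati equation; hyperbolic discounting; blow-up

## 1. Introduction

Kalman's theorem [1] is the foundation of linear quadratic (LQ) control. For a stabilizable and detectable time-invariant plant, the Riccati equation is solvable on every horizon, and its solution tends to a stabilizing gain. Both conclusions come from minimizing a single cost. Under non-exponential discounting the cost changes with the date of the decision, and one looks for an equilibrium among the successive decision makers. This paper determines what remains of Kalman's theorem for open-loop equilibria when discounting is close to exponential.

The equilibrium approach goes back to Strotz [2]. The standard non-exponential discount functions are the generalized hyperbolic ones, $(1+\beta t)^{-\gamma}$, of Loewenstein and Prelec [3]. They belong to the class of weighted discount functions studied by Ebert, Wei and Zhou [4], which describe a group whose members disagree about the discount rate.

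Feedback equilibria were developed by Ekeland and Lazrak [5], Björk, Khapko and Murgoci [6], and Yong [7]. In the deterministic LQ case their Riccati equation is symmetric, and Cai et al. [8] proved its unique solvability on arbitrary finite horizons under suitable conditions on the weights. Infinite-horizon feedback equilibria are studied in [9].

Much less is known in the open-loop setting. Hu, Jin and Zhou [10, 11] introduced this notion and proved existence and uniqueness for a class of LQ problems with a scalar state. Hamaguchi [12] treated general dimensions on short horizons. Ji [13] characterized deterministic open-loop equilibria by a two-point boundary value problem. In the LQ case he constructed an equilibrium from a nonlocal, nonsymmetric Riccati equation. He noted that the results of [8] do not apply to this equation, and left its solvability as a hypothesis.

For a finite mixture of exponentials, the boundary value problem has the form of the one for an open-loop Nash game. The Riccati equations of such games can escape in finite time, and their limits are described by dominant invariant subspaces [14–16]. See [17] for recent related work in discrete time. That theory describes a fixed finite-dimensional system. Here we need all horizons at once, uniformly in a singular limit, and hyperbolic discounting produces a continuous spectrum. We use the classical linearization of the Riccati equation [14] and compare the dominant terms of a Cauchy–Binet sum. The second device is familiar from the regularity problem for KP solitons [18].

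Our results concern time-invariant plants and small $\beta$. Let $A$ be the system matrix, $A_c$ the closed-loop matrix of Kalman's regulator, and $\alpha(\cdot)$ the largest real part of an eigenvalue. If $\alpha(A)+\alpha(A_c)<0$, Ji's equation is solvable on every horizon and its solution stays within $O(\beta)$ of the classical one (Theorem 3.3).

The main results treat the opposite case as well. They hold for *regular* plants, which form a set of full measure (Theorem 5.2). Attach the line $\theta\mapsto\theta\operatorname{Re}z$ to each eigenvalue $-z$ of $A_c$. Attach the lines $\theta\mapsto\theta\operatorname{Re}a-2k$, for finitely many $k=1,2,\dots$, to each eigenvalue $a$ of $A$. In dimension $n$, the $n$ highest lines at $\theta$ govern the problem at horizon $\theta\log(1/\beta)$.

- The equation is solvable on all horizons, for all small $\beta$, if and only if no choice of the $n$ highest lines separates a conjugate pair and an explicit determinant is positive for every such choice. Otherwise the first failure locates the blow-up horizon, at least along a sequence $\beta\to0$ (Theorem 4.3).
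- When the $n$ highest lines are uniquely determined, they give the limiting poles of the equilibrium. Thus slow optimal poles are replaced, in a prescribed order, by mirror images of unstable eigenvalues of $A$ (Theorem 4.4).

These changes happen on horizons over which the discount function tends uniformly to $1$.

Section 2 sets up the problem and the test. Section 3 reduces the equilibrium to a linear equation with memory. Section 4 proves the main theorems. Section 5 makes the test explicit for one input and one output, and proves that almost every plant is regular.

## 2. Problem setting

For $T>0$ and $(t,x)\in[0,T]\times\mathbb R^n$, consider the system

$$\dot Y(s)=AY(s)+Bu(s),\quad s\in[t,T],\qquad Y(t)=x, \tag{2.1}$$

with $u\in L^2([0,T];\mathbb R^m)$, and the cost

$$\mathbb K(t,x;u)=\int_t^T h_\beta(s-t)\big[\langle QY(s),Y(s)\rangle+|u(s)|^2\big]ds+h_\beta(T-t)\langle GY(T),Y(T)\rangle. \tag{2.2}$$

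We call the constant matrices $(A,B,Q,G)$ the plant and put $S=BB^\top$. A positive definite control weight can be absorbed into $B$. The symbol $\top$ always denotes transposition without conjugation.

**Definition 2.1.** [10, 13] Let $\bar u$ be a control, and let $\bar Y$ be its trajectory from $\bar Y(0)=y_0$. Let $u^{\varepsilon,t,v}$ equal $v$ on $(t,t+\varepsilon]$ and $\bar u$ elsewhere. Then $\bar u$ is an *equilibrium control* if

$$\lim_{\varepsilon\searrow0}\frac{\mathbb K(t,\bar Y(t);u^{\varepsilon,t,v})-\mathbb K(t,\bar Y(t);\bar u)}{\varepsilon}\ge0\quad\text{for all }(t,v)\in[0,T)\times\mathbb R^m. \tag{2.3}$$

Put $L(t,s)=h_\beta(s-t)Q$ and $N(t)=h_\beta(T-t)G$. The Riccati equation of [13, (4.17)] is

$$\begin{cases}\dot\Gamma+\Gamma A+A^\top\Gamma-\Gamma S\Gamma+\bar L=0,\qquad \Gamma(T)=G,\\[2pt] \displaystyle \bar L(t)=Q-e^{A^\top(T-t)}\dot N(t)\hat\Phi(T,t)-\int_t^Te^{A^\top(s-t)}L_t(t,s)\hat\Phi(s,t)\,ds.\end{cases} \tag{2.4}$$

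Here $\hat\Phi$ is the transition matrix of $A-S\Gamma(\cdot)$, which is written in exponential notation in [13].

The following assumptions hold throughout.

**(H1)** $Q$ and $G$ are symmetric and positive semidefinite, $(A,B)$ is stabilizable, and $(Q^{1/2},A)$ is detectable.

**(H2)** $h_\beta(t)=\int e^{-\beta xt}\mu(dx)$, where $\mu$ is a fixed probability measure on $[0,\infty)$ with all moments finite. Its support has $r$ points, where $2\le r\le\infty$.

These imply assumptions (Q1)–(Q4) of [13]. Gamma distributions give $h_\beta(t)=(1+\beta t)^{-\gamma}$.

For $\beta=0$, equation (2.4) is the classical Riccati equation. Write its solution as $\Pi_0(T-t)$. Under (H1), $\Pi_0(\tau)$ exists for all $\tau\ge0$ and tends to a matrix $\Pi$ for which $A_c=A-S\Pi$ is stable [19, Section 3.4].

Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and let $-z_1,\dots,-z_n$ be those of $A_c$. Put

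$$\mathcal H=\begin{pmatrix}-A&S\\Q&A^\top\end{pmatrix},\qquad Z_0=\begin{pmatrix}I\\G\end{pmatrix},\qquad E=\begin{pmatrix}0\\I\end{pmatrix}.$$

The eigenvalues of $\mathcal H$ are $\pm z_j$, and its invariant subspace for $z_1,\dots,z_n$ is the graph of $\Pi$.

For the next two definitions, suppose that the $3n$ numbers $a_i,\pm z_j$ are distinct. Let $e_if_i^\top$ be the spectral projection of $A^\top$ at $a_i$, and set

$$v_i(z)=(z-\mathcal H)^{-1}Ee_i,\qquad w_i(z)^\top=f_i^\top E^\top(z-\mathcal H)^{-1}Z_0 .$$

**Definition 2.2.** A *mode* is a pair $\iota=(\lambda,k)$, with *label* $\lambda$ and *order* $k$, of one of the following two kinds. Each carries a $2n\times n$ matrix $R_\iota$ of rank at most one.

- The *classical modes* are $(z_j,0)$, with $R_\iota=\operatorname{Res}_{z=z_j}(z-\mathcal H)^{-1}Z_0$.
- The *memory modes* are $(a_i,k)$ for $1\le k\le\min(n,r-1)$, with
$$R_\iota=\frac{v_i^{(k-1)}(a_i)\,w_i^{(k-1)}(a_i)^\top}{((k-1)!)^2}.$$

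The *height* of $\iota$ at $\theta$ is $\theta\operatorname{Re}\lambda-2k$. The graph of this function of $\theta$ is the *line* of $\iota$.

A *selection* $\Lambda$ is a set of $n$ modes that contains $(a_i,k-1)$ whenever it contains $(a_i,k)$ with $k\ge2$. We write

$$Z_\Lambda=\sum_{\iota\in\Lambda}R_\iota=\begin{pmatrix}X_\Lambda\\P_\Lambda\end{pmatrix}.$$

A selection is *positive* if it is invariant under conjugation of labels and $\det X_\Lambda>0$. It is *leading at* $\theta>0$ if it consists of $n$ modes of greatest height at $\theta$, with ties broken in any way.

Any set of $n$ highest modes is a selection. For small $\theta>0$, the only leading selection is $\Lambda_0=\{(z_j,0):1\le j\le n\}$, and we declare it the only one leading at $0$. The leading selections are the same for all large $\theta$, and we call these leading at $\infty$. The test is expressed by the number

$$\theta_*=\inf\{\theta>0:\text{ some selection leading at }\theta\text{ is not positive}\},\qquad\inf\emptyset=\infty. \tag{2.5}$$

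It is found by intersecting finitely many lines and evaluating finitely many determinants. It depends on $\mu$ only through $\min(n,r-1)$.

**Definition 2.3.** The plant is *regular* if the following conditions hold.

**(R1)** The numbers $a_i,\pm z_j$ are distinct, and labels with the same real part are equal or conjugate.

**(R2)** No three distinct lines meet at a point with $\theta>0$. The imaginary parts of two nonreal labels that are neither equal nor conjugate have an irrational ratio.

**(R3)** $\det X_\Lambda\ne0$ for every selection $\Lambda$.

For a regular plant we put $\Pi_\Lambda=P_\Lambda X_\Lambda^{-1}$. In particular, $\Pi_{\Lambda_0}=\Pi$.

## 3. Equilibrium control

Let $X,P$ be the unique continuous $n\times n$ solutions on $[0,\infty)$ of the linear Volterra system

$$\begin{cases}X'=-AX+SP,\qquad X(0)=I,\\[2pt] \displaystyle P(\tau)=h_\beta(\tau)e^{A^\top\tau}G+\int_0^\tau h_\beta(\tau-s)e^{A^\top(\tau-s)}QX(s)\,ds.\end{cases} \tag{3.1}$$

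Set

$$Z=\begin{pmatrix}X\\P\end{pmatrix},\qquad T_\beta=\inf\{\tau>0:\det X(\tau)=0\},$$

and put $\Pi_\beta=PX^{-1}$ wherever $X$ is invertible. For $\beta=0$, this is the usual linearization of the classical equation, so $T_0=\infty$. Since $X$ depends continuously on $\beta$ on bounded intervals, $T_\beta\to\infty$ as $\beta\to0$.

**Proposition 3.1.**

1) If $\det X(T)\ne0$, every initial state has exactly one equilibrium control. If $\det X(T)=0$, initial states outside the range of $X(T)$ have none.

2) Equation (2.4) has a solution on $[0,T]$ if and only if $T<T_\beta$. The solution is unique and equals $\Pi_\beta(T-t)$.

*Proof.* By [13, Theorem 4.1], $\bar u$ is an equilibrium if and only if $\bar u=-B^\top\varpi$ almost everywhere, where

$$\varpi(t)=e^{A^\top(T-t)}N(t)\bar Y(T)+\int_t^Te^{A^\top(s-t)}L(t,s)\bar Y(s)\,ds .$$

Indeed, the limit in (2.3) equals $|v+B^\top\varpi(t)|^2-|\bar u(t)+B^\top\varpi(t)|^2$ for almost every $t$, and for every $t<T$ when $\bar u$ is continuous.

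Reverse time and use uniqueness for (3.1). The equilibria are then exactly given by

$$\bar Y(t)=X(T-t)\xi,\qquad\varpi(t)=P(T-t)\xi,\qquad X(T)\xi=y_0 .$$

This proves 1).

For a continuous $\Gamma$, define

$$\tilde\Gamma(t)=e^{A^\top(T-t)}N(t)\hat\Phi(T,t)+\int_t^Te^{A^\top(s-t)}L(t,s)\hat\Phi(s,t)\,ds .$$

Differentiation gives $\tilde\Gamma'+A^\top\tilde\Gamma+\tilde\Gamma(A-S\Gamma)+\bar L=0$ and $\tilde\Gamma(T)=G$. So (2.4) holds if and only if $\Gamma=\tilde\Gamma$. This identity says that $\hat\Phi(T-\tau,T)$ and $\Gamma(T-\tau)\hat\Phi(T-\tau,T)$ solve (3.1). Hence $X$ is invertible on $[0,T]$ and $\Gamma(t)=\Pi_\beta(T-t)$.

Conversely, if $T<T_\beta$, this choice of $\Gamma$ has $\hat\Phi(s,t)=X(T-s)X(T-t)^{-1}$, and (3.1) gives $\Gamma=\tilde\Gamma$. ∎

Let $\bar x$ be the mean of $\mu$. From now on, a hat denotes the Laplace transform.

**Proposition 3.2.** There is a finite positive measure $\nu$ on $[0,\infty)$, with all moments finite and with $r-1$ points in its support, such that $g(t)=\int e^{-xt}\nu(dx)$ satisfies

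$$Z'=(\mathcal H-\beta\bar xEE^\top)Z+\beta^2E\int_0^\tau g(\beta(\tau-s))e^{A^\top(\tau-s)}P(s)\,ds,\qquad Z(0)=Z_0 . \tag{3.2}$$

The measure $\nu$ depends only on $\mu$.

*Proof.* We use the first step of the continued fraction expansion of $\mu$ [20]. Compress multiplication by $x$ in $L^2(\mu)$ to the functions of mean zero. The result is a nonnegative self-adjoint operator that preserves the polynomials of mean zero. Let $\nu$ be its spectral measure at the vector $x-\bar x$. Then $\nu$ has all moments, and the Schur complement formula gives

$$\Big(\int\frac{\mu(dx)}{\zeta+x}\Big)^{-1}=\zeta+\bar x-\int\frac{\nu(dx)}{\zeta+x}.$$

One transform is rational exactly when the other is, and comparing degrees gives the size of the support. After scaling,

$$\frac1{\hat h_\beta(\zeta)}=\zeta+\beta\bar x-\kappa(\zeta),\qquad\kappa(\zeta)=\beta^2\int\frac{\nu(dx)}{\zeta+\beta x}. \tag{3.3}$$

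For large $\operatorname{Re}z$, (3.1) gives $\hat P=\hat h_\beta(z-A^\top)(G+Q\hat X)$. Multiplying by the inverse of $\hat h_\beta(z-A^\top)$ and using (3.3), we obtain the transform of the lower block of (3.2). The upper block is the first equation of (3.1). ∎

**Theorem 3.3.** Suppose that $\alpha(A)+\alpha(A_c)<0$. Then there is a constant $C$ such that, for all sufficiently small $\beta$,

$$T_\beta=\infty,\qquad\sup_{\tau\ge0}|\Pi_\beta(\tau)-\Pi_0(\tau)|\le C\beta .$$

Regularity is not required.

*Proof.* On $[0,T_\beta)$, put $\Delta=\Pi_\beta-\Pi_0$ and $W_\beta(s,\tau)=X(s)X(\tau)^{-1}$. Then $\partial_\tau W_\beta=W_\beta(A-S\Pi_\beta(\tau))$. By (3.2),

$$\Delta'=(A-S\Pi_0)^\top\Delta+\Delta(A-S\Pi_\beta)+\Xi,\qquad\Delta(0)=0,$$

where

$$\Xi(\tau)=-\beta\bar x\,\Pi_\beta(\tau)+\beta^2\int_0^\tau g(\beta(\tau-s))e^{A^\top(\tau-s)}\Pi_\beta(s)W_\beta(s,\tau)\,ds .$$

Choose $\eta$ with $\max(\alpha(A),0)<\eta<-\alpha(A_c)$. Since $A-S\Pi_0(\tau)\to A_c$, Gronwall's inequality gives constants $\varepsilon,C_1>0$, independent of $\beta$ and $\tau$, with the following property. If $|\Delta|\le\varepsilon$ on $[0,\tau]$, then

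$$|W_0(s,\tau)|+|W_\beta(s,\tau)|\le C_1e^{-\eta(\tau-s)},\qquad0\le s\le\tau .$$

As $g$ is bounded and $\eta>\alpha(A)$, it follows that $|\Xi|\le C_2\beta$ on $[0,\tau]$. Therefore

$$|\Delta(\tau)|=\Big|\int_0^\tau W_0(s,\tau)^\top\Xi(s)W_\beta(s,\tau)\,ds\Big|\le C\beta .$$

If $C\beta<\varepsilon$, then $|\Delta|$ never reaches $\varepsilon$. So $\Pi_\beta$ is bounded on $[0,T_\beta)$, and Liouville's formula for $X'=-(A-S\Pi_\beta)X$ gives $T_\beta=\infty$. ∎

## 4. Solvability of the Riccati equation

In this section the plant is regular. For a $2n\times n$ matrix $Z$, let $[Z]$ be the exterior product of its columns, that is, the vector of its $n\times n$ minors. One coordinate of $[Z]$ is $\det X$. By Cramer's rule, the entries of $PX^{-1}$ are, up to sign, other coordinates divided by $\det X$. The Cauchy–Binet formula reads

$$\Big[\sum_l v_lw_l^\top\Big]=\sum_{l_1<\dots<l_n}\det(w_{l_1},\dots,w_{l_n})\;v_{l_1}\wedge\dots\wedge v_{l_n}. \tag{4.1}$$

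Let $D_0=1$, and let $D_k=\det\big(\int x^{i+j}\,\nu(dx)\big)_{0\le i,j<k}$, which is positive for $k\le r-1$. Put $\gamma_0=1$ and $\gamma_k=D_k/D_{k-1}$. Define the weights

$$\epsilon_{(\lambda,k)}=\gamma_k\beta^{2k}e^{\lambda\tau},\qquad\epsilon_\Lambda=\prod_{\iota\in\Lambda}\epsilon_\iota .$$

The weight of a conjugation-invariant set of modes is positive. We write $\lambda(\Lambda)$ and $k(\Lambda)$ for the sums of the labels and of the orders in $\Lambda$.

In the proofs we also use *extended selections*. These may contain the pairs $(-z_j,0)$, with $R_\iota$ defined by the residue at $-z_j$.

**Proposition 4.1.** Let $\beta\to0$, $\tau\to\infty$ and $\tau/\log(1/\beta)\to\theta\in[0,\infty)$. Then

$$[Z(\tau)]=\sum_{\Lambda\text{ leading at }\theta}\epsilon_\Lambda\big([Z_\Lambda]+o(1)\big). \tag{4.2}$$

*Proof.* By (3.2), $\hat Z=\mathcal M^{-1}Z_0$, where

$$\mathcal M(z)=z-\mathcal H+\beta\bar xEE^\top-\sum_i\kappa(z-a_i)\,Ee_if_i^\top E^\top .$$

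Let $\mathcal M_i$ be $\mathcal M$ with the $i$th summand omitted. The Sherman–Morrison formula gives

$$\hat Z=\mathcal M_i^{-1}Z_0+F_i\,v_{i,\beta}w_{i,\beta}^\top,\qquad F_i(z)=\frac{\kappa(z-a_i)}{1-c_i(z)\kappa(z-a_i)}, \tag{4.3}$$

where

$$v_{i,\beta}=\mathcal M_i^{-1}Ee_i,\qquad w_{i,\beta}^\top=f_i^\top E^\top\mathcal M_i^{-1}Z_0,\qquad c_i=f_i^\top E^\top v_{i,\beta}.$$

*Step 1: finitely supported $\nu$.* Let $\nu=\sum_{l=1}^J\nu_l\delta_{x_l}$. Then $\hat Z$ is rational and vanishes at infinity, so $Z(\tau)$ is the sum of the residues of $e^{z\tau}\hat Z$.

Fix small disjoint discs about the points $a_i,\pm z_j$. Outside the discs about the $a_i$, we have $\mathcal M=z-\mathcal H+O(\beta)$ uniformly. By Rouché's theorem, the only zeros of $\det\mathcal M$ there are simple ones at $\pm z_j+O(\beta)$. The corresponding residues of $\hat Z$ have rank at most one and tend to $R_{(\pm z_j,0)}$.

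On the disc about $a_i$, the matrix $\mathcal M_i=z-\mathcal H+O(\beta)$ is analytic and invertible. Hence $c_i$ is bounded, and $v_{i,\beta}\to v_i$ and $w_{i,\beta}\to w_i$ uniformly. With $z=a_i+\beta\zeta$,

$$F_i=\beta\,\frac{(\zeta+x_l)\hat g(\zeta)}{\zeta+x_l-\beta c_i\,(\zeta+x_l)\hat g(\zeta)} .$$

Away from the points $\zeta=-x_l$, there is no pole for small $\beta$. Near $-x_l$, the denominator is analytic and equals $\zeta+x_l+O(\beta)$. So the poles of $F_i$ are simple and lie at $z=a_i-\beta x_l+O(\beta^2)$. Their residues in $z$ are $\beta^2(\nu_l+O(\beta))$.

We have written $Z(\tau)$ as a sum of matrices of rank at most one, indexed by $2n+nJ$ points. Apply (4.1), and consider the term of a set $\mathcal I$ of $n$ points. Suppose that $k$ of them, $\lambda_1,\dots,\lambda_k$, lie near $a_i$. For $v=v_{i,\beta}$, Newton's interpolation formula gives

$$v(\lambda_1)\wedge\dots\wedge v(\lambda_k)=\prod_{l<l'}(\lambda_{l'}-\lambda_l)\;v[\lambda_1]\wedge v[\lambda_1,\lambda_2]\wedge\dots\wedge v[\lambda_1,\dots,\lambda_k].$$

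The divided differences tend to the first $k$ Taylor coefficients of $v_i$ at $a_i$. The same holds for $w_{i,\beta}$. The two Vandermonde products and the $k$ residues together contribute

$$\beta^{k(k+1)}\Big(\prod_l\nu_l\prod_{l<l'}(x_l-x_{l'})^2+o(1)\Big),$$

where $l,l'$ run over the chosen atoms.

Assign to these $k$ points the modes $(a_i,1),\dots,(a_i,k)$, and to a point near $\pm z_j$ the pair $(\pm z_j,0)$. This defines an extended selection $\Lambda_{\mathcal I}$. Since $k(k+1)=2(1+\dots+k)$, we obtain

$$[Z(\tau)]=\sum_{\mathcal I}C_{\mathcal I}\,\beta^{2k(\Lambda_{\mathcal I})}e^{\lambda_{\mathcal I}\tau}\big([Z_{\Lambda_{\mathcal I}}]+o(1)\big)\qquad\text{for all }\tau\ge0. \tag{4.4}$$

Here the constants $C_{\mathcal I}$ are positive and the errors do not depend on $\tau$. The exponent $\lambda_{\mathcal I}$ is the sum of the points of $\mathcal I$, so $\lambda_{\mathcal I}=\lambda(\Lambda_{\mathcal I})+O(\beta)$.

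By Cauchy–Binet again, the sum of $\prod\nu_l\prod(x_l-x_{l'})^2$ over all sets of $k$ atoms is $D_k=\gamma_1\cdots\gamma_k$. Since $\beta\tau\to0$, (4.4) becomes

$$[Z(\tau)]=\sum_{\Lambda\text{ extended}}\epsilon_\Lambda\big([Z_\Lambda]+o(1)\big). \tag{4.5}$$

*Step 2: infinitely supported $\nu$.* Replace $\nu$ in (3.2) by its Gauss quadrature with $J\ge n$ nodes. This is a positive measure on $[0,\infty)$ with the same moments up to order $2J-1$ [20]. In particular, $D_1,\dots,D_n$ do not change.

Let $g_J$ and $Z_J$ be the new kernel and solution. We have $0\le g,g_J\le g(0)$ and $|g(t)-g_J(t)|\le C_Jt^{2J}$. Gronwall's inequality gives

$$\big|[Z(\tau)]-[Z_J(\tau)]\big|\le C_J'(\beta\tau)^{2J}e^{C\tau},$$

with $C$ independent of $J$ and of $\beta\le1$. For a fixed $J$ with $2J>C\theta+1$, the right side tends to zero. Since $\epsilon_{\Lambda_0}\ge1$, (4.5) holds for $Z$ too.

*Step 3: the dominant terms.* If $\Lambda$ has total height $H$ at $\theta$, then $|\epsilon_\Lambda|=\beta^{-H+o(1)}$. For $\theta>0$, each pair $(-z_j,0)$ is lower than all $n$ classical modes. So every term of (4.5) other than the leading ones is negligible.

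For $\theta=0$, a term with a memory mode is smaller than $\epsilon_{\Lambda_0}$ by a factor at most $\beta^{2-o(1)}$. The remaining terms with $\Lambda\ne\Lambda_0$ are negligible because $\tau\to\infty$. ∎

Beyond logarithmic horizons the quadrature argument fails. It is replaced by a positivity property of the spectrum near a real eigenvalue of $A$.

**Proposition 4.2.** Suppose that $\Lambda\neq\Lambda_0$ is the only selection leading at $\infty$, and that its memory modes have real labels. If $\beta\to0$ and $\tau/\log(1/\beta)\to\infty$, then

$$[Z(\tau)]=C(\beta,\tau)\big([Z_\Lambda]+o(1)\big)\quad\text{with }C(\beta,\tau)>0 .$$

*Proof.* By uniqueness, $\Lambda$ is conjugation-invariant.

First let $r<\infty$. The selection $\Lambda$ maximizes $\operatorname{Re}\lambda(\cdot)$ among extended selections. Any other maximizer has the same list of real parts, and so equals $\Lambda$, by (R1) and the hypothesis on the labels. Hence the terms of (4.4) with $\Lambda_{\mathcal I}\ne\Lambda$ are negligible. The poles found near a real $a_i$ are real, since each is the only one in a disc symmetric about the real axis. The points near the $z_j$ are real or come in conjugate pairs. Thus $\lambda_{\mathcal I}$ is real in the remaining terms, and the claim follows.

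Now let $r=\infty$. Then $a=\alpha(A)>0$ is a real eigenvalue, say $a_1$. The selection $\Lambda$ consists of $(a,1),\dots,(a,q)$, for some $q\ge1$, and of the $n-q$ classical modes with $\operatorname{Re}z_j>a$. Call the latter *fast*.

Fix $\delta\in(0,a)$ so that no other point $a_i,\pm z_j$ has real part within $4\delta$ of $a$. On $\operatorname{Re}z\ge a-3\delta$, the matrix $\mathcal M_1$ is analytic and equals $z-\mathcal H+O(\beta)$. We use (4.3) with $i=1$ and drop this index from $F,c,v,w$.

*Step 1: a positive measure.* The function $c$ is bounded on $|z-a|\le3\delta$ and real on the real axis. So $|\operatorname{Im}c|\le C|\operatorname{Im}z|$ on $|z-a|<2\delta$. For $\operatorname{Im}z>0$, the Cauchy–Schwarz inequality in (3.3) gives

$$\operatorname{Im}\frac1{\kappa(z-a)}\ge\frac{\operatorname{Im}z}{\beta^2g(0)} .$$

Since $1/F=1/\kappa-c$, for small $\beta$ the function $F$ is analytic on the upper half of that disc, and there

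$$\operatorname{Im}F<0,\qquad|F(z)|\le\frac{2\beta^2g(0)}{\operatorname{Im}z}.$$

Apply Herglotz's theorem to the positive harmonic function $-\operatorname{Im}F$ on the half-disc. Split off the part of its boundary measure on $[a-\delta,a+\delta]$, and use Schwarz reflection for the rest. This gives

$$F(z)=\int\frac{\sigma(dx)}{z-x}+F_0(z), \tag{4.6}$$

where $\sigma\ge0$ is supported in $[a-\delta,a+\delta]$ and $F_0$ is analytic on $|z-a|<\delta$. The mass of $\sigma$ is at most $C|\operatorname{Im}F(a+i\delta)|=O(\beta^2)$.

It follows that $|F_0|\le C\beta^2/|\operatorname{Im}z|$. On the circle $|z-a|=\delta'=7\delta/8$, we have $|\delta'^2-(z-a)^2|=2\delta'|\operatorname{Im}z|$. The maximum principle for $(\delta'^2-(z-a)^2)F_0$ therefore gives $F_0=O(\beta^2)$ on $|z-a|\le3\delta/4$.

On the interval $(a+\beta,a+2\delta)$ we have $c\kappa=O(\beta)$, so $F$ is analytic and real there. Thus $\sigma$ is supported in $[a-\delta,a+\beta]$.

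*Step 2: a lower bound.* Let $\tilde\sigma$ be the image of $\beta^{-2}\sigma$ under $x\mapsto(a-x)/\beta$. Its mass is bounded. For nonreal $\zeta$, (4.6) gives

$$\int\frac{\tilde\sigma(d\xi)}{\zeta+\xi}=\frac{F(a+\beta\zeta)}\beta+O(\beta)\longrightarrow\int\frac{\nu(d\xi)}{\zeta+\xi}.$$

Hence $\tilde\sigma\to\nu$ vaguely. In particular, there are $q$ fixed bounded intervals, at positive distances from each other, whose $\tilde\sigma$-masses stay bounded below.

Define a positive measure on $\mathbb R^q$ by

$$\Sigma(dx)=\frac1{q!}\,e^{\tau(x_1+\dots+x_q)}\prod_{l<l'}(x_l-x_{l'})^2\;\sigma(dx_1)\cdots\sigma(dx_q).$$

Restricting to those intervals and using $\log(1/\beta)=o(\tau)$, we get

$$\Sigma(\mathbb R^q)\ge C^{-1}\beta^{q(q+1)}e^{(qa-C\beta)\tau}=e^{(qa-o(1))\tau}. \tag{4.7}$$

For fixed $\eta>0$, the set where some $x_l<a-\eta$ has $\Sigma$-measure $O(e^{(qa-\eta+q\beta)\tau})$. So the normalized measure $\Sigma/\Sigma(\mathbb R^q)$ concentrates at $(a,\dots,a)$.

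*Step 3: inversion.* Consider the half-plane $\operatorname{Re}z\ge a-\delta/2$. Outside the disc $|z-a|<3\delta/4$, we have $\mathcal M=z-\mathcal H+O(\beta)$. The only poles of $\hat Z$ there are the fast ones, $z_{j,\beta}\to z_j$. Their residues $R_{j,\beta}$ have rank at most one and tend to $R_{(z_j,0)}$. By (4.3) and (4.6), the function

$$\hat Z(z)-\sum_{\text{fast}}\frac{R_{j,\beta}}{z-z_{j,\beta}}-\int\frac{v_\beta(x)w_\beta(x)^\top}{z-x}\,\sigma(dx)$$

is analytic and uniformly bounded on the whole half-plane. At infinity it equals $C_\beta/z+O(|z|^{-2})$, uniformly in $\beta$, with $C_\beta$ bounded. Subtracting $C_\beta/z$ and inverting along the boundary line gives

$$Z(\tau)=\sum_{\text{fast}}e^{z_{j,\beta}\tau}R_{j,\beta}+\int e^{x\tau}v_\beta(x)w_\beta(x)^\top\sigma(dx)+O\big(e^{(a-\delta/2)\tau}\big).$$

Write the remainder as a sum of $n$ matrices of rank at most one, and apply (4.1) in integral form. Let $s_\beta=\sum_{\text{fast}}z_{j,\beta}$, which is real. A term that omits a fast mode or uses the remainder is

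$$O\big(e^{(s_\beta+qa-\delta/2+n\beta)\tau}\big).$$

By (4.7), this is negligible compared with $e^{s_\beta\tau}\Sigma(\mathbb R^q)$.

The other terms add up to $e^{s_\beta\tau}\int\Omega_\beta\,d\Sigma$. Here $\Omega_\beta(x)$ is formed from the fast residues and the divided differences of $v_\beta,w_\beta$ at $x_1,\dots,x_q$, as in the proof of Proposition 4.1. It is uniformly bounded, and it tends to $[Z_\Lambda]$ as $\beta\to0$ and $x\to(a,\dots,a)$. The concentration in Step 2 now proves the claim, with $C(\beta,\tau)=e^{s_\beta\tau}\Sigma(\mathbb R^q)$. ∎

We can now prove the main result.

**Theorem 4.3.** Let (H1) and (H2) hold, let the plant be regular, and let $\theta_*$ be given by (2.5). Then $\theta_*>0$, and the following statements hold.

1) Equation (2.4) is solvable on every horizon, for all sufficiently small $\beta$, if and only if $\theta_*=\infty$. In that case, for these $\beta$, every horizon and every initial state admit exactly one equilibrium control.

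2) If $\theta_*<\infty$, then

$$\liminf_{\beta\to0}\frac{T_\beta}{\log(1/\beta)}=\theta_* .$$

This lower limit is a limit, except possibly when two distinct lines with nonreal labels meet at $\theta_*$. At a finite horizon $T=T_\beta$, initial states outside a proper subspace admit no equilibrium control.

*Proof.* For $\beta=0$, the determinant $\det X(\tau)$ is positive, and (4.1) shows that $e^{-\lambda(\Lambda_0)\tau}\det X(\tau)\to\det X_{\Lambda_0}$. With (R3), this shows that $\Lambda_0$ is positive. Hence $\theta_*>0$.

By (R1), two different modes share a line only if they are conjugate. So, at a value $\theta>0$ where no two distinct lines meet, there are two possibilities. Either the leading selection is unique and invariant, or there are exactly two, $\Lambda'\cup\{\iota\}$ and $\Lambda'\cup\{\bar\iota\}$, with $\Lambda'$ invariant. In the second case we call $\theta$ *split*.

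*Step 1: no zero before $\theta_*$.* Take a sequence $\beta\to0$ with $T_\beta<\infty$ and $T_\beta/\log(1/\beta)\to\theta\in[0,\infty]$. Recall that $T_\beta\to\infty$. If $\theta<\theta_*$, every selection in (4.2) is positive. Then $\det X(T_\beta)>0$ for small $\beta$, a contradiction. Thus $\theta\ge\theta_*$.

*Step 2: the case $\theta_*=\infty$.* No value of $\theta$ is split, so there is only one selection $\Lambda$ leading at $\infty$.

We claim that its memory modes have real labels. Otherwise, take a nonreal memory mode $\iota\in\Lambda$, and let $\theta_0>0$ be the first value at which $\iota$ belongs to a leading selection. A selection leading just before $\theta_0$ contains neither $\iota$ nor $\bar\iota$, and it still leads at $\theta_0$. Replacing one of its lowest modes by $\iota$ gives a leading selection that is not invariant. This contradicts $\theta_*=\infty$.

By Step 1, any sequence as above has $\theta=\infty$. This is excluded by Proposition 4.2 if $\Lambda\ne\Lambda_0$. If $\Lambda=\Lambda_0$, then (R1) gives $\alpha(A)+\alpha(A_c)<0$, and Theorem 3.3 excludes it. Hence $T_\beta=\infty$ for all small $\beta$.

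*Step 3: the case $\theta_*<\infty$.* The set in (2.5) is closed in $(0,\infty)$, so some selection leading at $\theta_*$ is not positive. Just before $\theta_*$, there is a unique leading selection $\Lambda^-$, and it is positive. Thus, at $\theta_*$, the lowest line of $\Lambda^-$ is overtaken by a line outside $\Lambda^-$. By (R2), no third line passes through that point. There are three cases.

(a) *Both lines have real labels.* The other selection $\Lambda^+$ leading at $\theta_*$ is invariant, so $\det X_{\Lambda^+}<0$. It is the only leading selection for $\theta$ slightly above $\theta_*$. For each such $\theta$, (4.2) gives $\det X(\theta\log(1/\beta))<0$ for small $\beta$.

(b) *Exactly one line has nonreal labels.* The two lines carry different numbers of modes, so every $\theta$ slightly above $\theta_*$ is split. Let $\omega\ne0$ be the imaginary part of the label of the split mode $\iota$. For $\tau=\theta\log(1/\beta)+O(1)$, (4.2) gives

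$$\det X(\tau)=2\epsilon_{\Lambda'}|\epsilon_\iota|\Big(\operatorname{Re}\big(e^{i\omega\tau}\det X_{\Lambda'\cup\{\iota\}}\big)+o(1)\Big).$$

By (R3), this is negative somewhere in each period.

In cases (a) and (b), letting $\theta\searrow\theta_*$ gives $\limsup T_\beta/\log(1/\beta)\le\theta_*$.

(c) *Both lines have nonreal labels.* Number the outgoing conjugate modes $1,2$ and the incoming ones $3,4$. The leading selections at $\theta_*$ are the six sets $\Lambda'\cup\{i,j\}$, with $\Lambda'$ invariant. Let $d_{ij}$ be their determinants, so that $d_{12}>0$. If $d_{34}<0$, argue as in (a). Assume now that $d_{34}>0$.

Factor the upper block of each $R_\iota$ as $x_\iota w_\iota^\top$, with conjugate vectors for conjugate modes and real vectors for real labels. Then $d_{ij}=V_{ij}W_{ij}$, where $V_{ij}$ and $W_{ij}$ are the determinants of the vectors $x_\iota$ and $w_\iota$, taken in the order $\Lambda',i,j$. The Plücker relation gives

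$$V_{12}V_{34}=V_{13}V_{24}-V_{14}V_{23}=\pm\big(|V_{13}|^2-|V_{14}|^2\big).$$

The sign is that of the permutation of $\Lambda'$ induced by conjugation. The same identity, with the same sign, holds for $W$. The elementary inequality $(p^2-q^2)(p'^2-q'^2)\le(pp'-qq')^2$ and (R3) now yield

$$\sqrt{d_{12}d_{34}}\le\big||d_{13}|-|d_{14}|\big|<|d_{13}|+|d_{14}| . \tag{4.8}$$

The modes $1$ and $3$ have different orders. So, for each large $\tau$, we can choose $\beta$ such that $|\epsilon_1|^2d_{12}=|\epsilon_3|^2d_{34}$. As $\tau\to\infty$, this choice has $\beta\to0$ and $\tau/\log(1/\beta)\to\theta_*$. Let $\omega,\omega'$ be the imaginary parts of the labels of $1$ and $3$. Then (4.2) becomes

$$\frac{\det X(\tau)}{2\epsilon_{\Lambda'}|\epsilon_1\epsilon_3|}=\sqrt{d_{12}d_{34}}+\operatorname{Re}\big(e^{i(\omega+\omega')\tau}d_{13}\big)+\operatorname{Re}\big(e^{i(\omega-\omega')\tau}d_{14}\big)+o(1).$$

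Since $\omega/\omega'$ is irrational, Kronecker's theorem gives a sequence $\tau\to\infty$ along which the two real parts tend to $-|d_{13}|$ and $-|d_{14}|$. By (4.8), $\det X(\tau)$ is eventually negative along it. Hence $\liminf T_\beta/\log(1/\beta)\le\theta_*$.

Steps 1–3 and Proposition 3.1 give both assertions. ∎

The same expansions identify the equilibrium.

**Theorem 4.4.** Let the plant be regular, and let $\Lambda$ be the only selection leading at $\theta\in(0,\infty]$. If $\theta=\infty$, assume also that its memory modes have real labels, which is automatic when $\theta_*=\infty$.

Let $\beta\to0$ and $T/\log(1/\beta)\to\theta$. Then eventually every initial state $y_0$ has exactly one equilibrium. Uniformly for bounded $t\ge0$,

$$\Pi_\beta(T-t)\to\Pi_\Lambda,\qquad\bar Y(t)\to e^{(A-S\Pi_\Lambda)t}y_0 .$$

The eigenvalues of $A-S\Pi_\Lambda$ are the negatives of the labels of $\Lambda$, counted with multiplicity.

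*Proof.* If $\theta=\infty$ and $\Lambda=\Lambda_0$, use Theorem 3.3. Otherwise, Proposition 4.1 or 4.2 shows that a positive multiple of $[Z(T-t)]$ tends to $[Z_\Lambda]$, along any bounded sequence of times $t$. By (R3) and Cramer's rule, $X(T-t)$ is eventually invertible and $\Pi_\beta(T-t)\to\Pi_\Lambda$. Proposition 3.1 gives the unique equilibrium. Its trajectory solves $\dot{\bar Y}=(A-S\Pi_\beta(T-t))\bar Y$ on bounded intervals, which gives the second limit.

By (R3), the column factors $\binom{x_\iota}{p_\iota}$ of the matrices $R_\iota$, $\iota\in\Lambda$, form a basis of the graph of $\Pi_\Lambda$. For a classical mode, $(z_j+A)x_\iota=Sp_\iota$, so $x_\iota$ is an eigenvector of $A-S\Pi_\Lambda$ for $-z_j$.

For memory modes, write $v_i=\binom xp$. Then $(z+A)x(z)=Sp(z)$. The Taylor coefficients $x_0,x_1,\dots$ of $x$ at $a_i$ that occur in $\Lambda$ therefore satisfy

$$(A-S\Pi_\Lambda)x_l=-a_ix_l-x_{l-1},\qquad x_{-1}=0 .$$

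They form a Jordan chain for $-a_i$. ∎

**Corollary 4.5.** Let the plant be regular.

1) We have $T_\beta=\infty$ for all small $\beta$ and $\sup_\tau|\Pi_\beta(\tau)-\Pi_0(\tau)|\to0$ if and only if $\alpha(A)+\alpha(A_c)<0$.

2) If $\alpha(A)+\alpha(A_c)>0$ and a rightmost eigenvalue of $A$ or of $A_c$ is nonreal, then

$$\theta_*=\frac2{\alpha(A)+\alpha(A_c)} .$$

*Proof.* By (R1), the sum $\alpha(A)+\alpha(A_c)$ is not zero. If it is negative, apply Theorem 3.3.

If it is positive, the highest memory line $\theta\alpha(A)-2$ overtakes the lowest classical line $-\theta\alpha(A_c)$ at $\theta_1=2/(\alpha(A)+\alpha(A_c))$. So $\Lambda_0$ is the only leading selection for $\theta<\theta_1$, and it does not lead for $\theta>\theta_1$. If $\theta_*<\infty$, global solvability fails by Theorem 4.3. If $\theta_*=\infty$, Theorem 4.4 gives a limiting gain whose poles differ from those of $A_c$. This proves 1).

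Under the hypothesis of 2), exchanging a single mode at $\theta_1$ gives a leading selection that is not invariant. Hence $\theta_*=\theta_1$. ∎

**Remark 4.6.** Only the dispersion of the discount rates has to be small. For the discount function $e^{-\rho t}h_\beta(t)$ with $\rho\ge0$, multiplying $Z$ by $e^{\rho\tau/2}$ gives (3.1) with $A-\frac\rho2I$ in place of $A$. So $T_\beta$ and $\Pi_\beta$ are those of the shifted plant.

## 5. Plants with one input and one output, and genericity

Let $B=b$ be a column, $Q=cc^\top$ and $G=0$. Put

$$\mathsf n(z)=c^\top\operatorname{adj}(z+A)\,b,\qquad\varphi(z)=\frac{\det(z-A)}{\mathsf n(z)\det(z-\mathcal H)} .$$

Define $\varphi_{(\pm z_j,0)}=\operatorname{Res}_{\pm z_j}\varphi$ and $\varphi_{(a_i,k)}=-\varphi'(a_i)$.

**Proposition 5.1.** For such a plant, suppose that the numbers $a_i,\pm z_j$ are distinct. Then there is a constant $C_0\ne0$ such that, for every extended selection $\Lambda$,

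$$\det X_\Lambda=C_0\prod(\lambda-\lambda')^2\prod_{\iota\in\Lambda}\varphi_\iota\ne0 . \tag{5.1}$$

The first product runs over the unordered pairs of modes of $\Lambda$ with different labels $\lambda,\lambda'$.

*Proof.* Put

$$\mathsf d=\det(z+A),\quad\mathsf x=\operatorname{adj}(z+A)b,\quad\mathsf y^\top=c^\top\operatorname{adj}(z+A),\quad\mathsf s=b^\top(z-A^\top)^{-1}c .$$

The Schur complement of $z-A^\top$ in $z-\mathcal H$ is $\mathcal D=z+A-\mathsf s\,bc^\top$. Its determinant is $\chi=\mathsf d-\mathsf s\,\mathsf n$. Thus $\det(z-\mathcal H)=\chi\det(z-A)$ and $\varphi=1/(\mathsf n\chi)$.

By hypothesis, $\chi$ has a simple pole at each $a_i$. Its residue there is $-(b^\top e_i)(f_i^\top c)\,\mathsf n(a_i)$, so these three factors are nonzero. By the Hautus test, the plant is controllable and observable. Consequently $\mathsf n$ and $\mathsf d$ are coprime, which gives $\mathsf n(\pm z_j)\ne0$. Also, the entries of $\mathsf x$ form a basis of the polynomials of degree less than $n$, and so do those of $\mathsf y$.

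The upper block of $(z-\mathcal H)^{-1}Z_0$ is

$$\mathcal D^{-1}=\varphi\,\mathsf x\mathsf y^\top+\frac{\mathsf n\operatorname{adj}(z+A)-\mathsf x\mathsf y^\top}{\mathsf n\,\mathsf d}.$$

At each zero of $\mathsf d$, the adjugate has rank one, so the last numerator vanishes. The last term is therefore analytic at $\pm z_j$, and the residue of $\mathcal D^{-1}$ there is $\varphi_\iota\,\mathsf x\mathsf y^\top$.

Next, the upper block of $v_i$ and the vector $w_i$ are, respectively,

$$\frac{b^\top e_i}{(z-a_i)\chi}\,\mathsf x\qquad\text{and}\qquad\frac{f_i^\top c}{(z-a_i)\chi}\,\mathsf y .$$

At $a_i$, the product of the two scalar factors is $-\varphi'(a_i)\ne0$. By the Leibniz rule, these factors act triangularly on Taylor coefficients. Hence $\det X_\Lambda$ equals $\prod\varphi_\iota$ times two confluent Vandermonde determinants, one in each of the two bases. This is (5.1). ∎

**Theorem 5.2.** Fix $n,m\ge1$ and $G\ge0$. For Lebesgue almost every $(A,B,Q)$ with $Q\ge0$, the plant satisfies (H1) and is regular.

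*Proof.* Almost every pair $(A,B)$ is controllable, and almost every $Q$ is positive definite. This gives (H1). In the rest of the proof we allow complex $A,B$ and complex symmetric $Q$.

A failure of (R1) or (R2) gives a nontrivial integer relation $\sum p_ia_i+\sum q_jz_j=0$. Fix the integers, and multiply the left side over all permutations of the $a_i$ and all signed permutations of the $z_j$. The result is a polynomial in the entries of $A,B,Q$.

This polynomial is not identically zero. To see this, take $A$ and $Q$ diagonal, and let $B$ have one column of ones and zeros elsewhere. Then

$$\det(z-\mathcal H)=\prod_i(z^2-a_i^2)\Big(1-\sum_i\frac{Q_{ii}}{z^2-a_i^2}\Big).$$

By partial fractions, the $a_i$ and $z_j$ can be given any rationally independent values. There are only countably many relations, so (R1) and (R2) hold almost everywhere.

For (R3), consider the complex plants for which the numbers $a_i,\pm z_j$ are distinct. They form the complement of a proper algebraic set, so they form a connected open set. On it, the product of $\det X_\Lambda$ over all extended selections is a single-valued analytic function. If it is nonzero at one point, its real zeros form a null set.

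Take $A=-\operatorname{diag}(1,\dots,n)$, $b=(1,\dots,1)^\top$, $B=(b,0,\dots,0)$ and $Q=cc^\top$, where $c=\eta b$ and $\eta>0$ is small. The eigenvalues of $\mathcal H$ are close to $\pm1,\dots,\pm n$, so they are distinct. They differ from the $a_i$, because

$$\mathsf n(a_i)=\eta\,\mathsf d(a_i)\sum_j(a_i+a_j)^{-1}\ne0$$

and hence $\chi$ has a pole at each $a_i$. By Proposition 5.1, the product is nonzero for the terminal weight $0$. By continuity, it is nonzero for $(A,B,Q,\varepsilon G)$ with $\varepsilon>0$ small. Dividing the lower block of $Z$ by $\varepsilon$ turns this plant into $(A,\sqrt\varepsilon B,Q/\varepsilon,G)$ and leaves every $X_\Lambda$ unchanged. This is the required point. ∎

Both alternatives of Theorem 4.3 occur in dimension two with $\alpha(A)+\alpha(A_c)>0$. They can occur for plants that have the same optimal regulator.

**Corollary 5.3.** Let $h_\beta$ satisfy (H2). Consider $\ddot y=4\dot y+u$, with running cost $u^2+(7\dot y\pm8y)^2$ and $G=0$. For either sign, Kalman's regulator is $u=-8y-13\dot y$, with poles $-1$ and $-8$.

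1) For the plus sign, $T_\beta\sim\frac23\log(1/\beta)$ as $\beta\to0$. At horizon $T_\beta$, almost no initial state admits an equilibrium.

2) For the minus sign, (2.4) is solvable on every horizon for all small $\beta$. If $\beta\to0$ and $\liminf T/\log(1/\beta)>\frac23$, the equilibrium feedback at bounded times tends to $u=-32y-16\dot y$, with poles $-4$ and $-8$.

*Proof.* The eigenvalues of $A$ are $0$ and $4$, and

$$\det(z-\mathcal H)=(z^2-1)(z^2-64),\qquad\varphi(z)=\frac{z(z-4)}{(7z\mp8)(z^2-1)(z^2-64)} .$$

The lines are among $8\theta$, $\theta$, $4\theta-2$, $4\theta-4$, $-2$ and $-4$. Conditions (R1) and (R2) are immediate, and (R3) follows from Proposition 5.1.

The leading selections are $\{(8,0),(1,0)\}$ for $\theta\le\frac23$ and $\{(8,0),(4,1)\}$ for $\theta\ge\frac23$. The first is positive. By (5.1), the second is positive exactly when the numbers

$$\varphi_{(1,0)}=\frac1{42(7\mp8)},\qquad\varphi_{(4,1)}=\frac1{180(28\mp8)}$$

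have the same sign. So $\theta_*=\frac23$ for the plus sign, and $\theta_*=\infty$ for the minus sign. Theorems 4.3 and 4.4 give the conclusions, since the poles of a controllable single-input system determine its feedback. ∎
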